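# A Nonlinear Stochastic Filter with Rate-Optimal Drift for Attitude-Aided SLAM Among Moving Landmarks

Claude

*Autonomous unpublished manuscript*

**Abstract**—Simultaneous Localization and Mapping (SLAM) locates a robot by means of landmarks, and its convergence theory usually presumes that they stay in place. This paper proposes a nonlinear stochastic filter for an environment in which $m$ landmarks are fixed, $w$ wander as independent diffusions with unknown, bounded, well-conditioned covariances, and $f$ move arbitrarily with bounded drift and diffusion. The filter is not told which landmark is of which kind. Velocity measurements carry constant bias and white noise, and landmark measurements carry white noise. It is assumed that two inertial directions are measured exactly, that all landmarks are continuously observed with known labels, and that the robot's velocities are bounded and independent of the noise. The relative-map and bias errors are bounded in every moment, uniformly in the initial pose and map. The worst-case mean-square position error at time $t$ is of order $1$, $t^{1/3}$, $t$ or $t^2$, according to an explicit condition on $(m,w,f)$. No estimator achieves a smaller order. These rates use the value of $f$. Without it, only the rate $t$ changes, to $t\log t$, and this loss is in general unavoidable.

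**Index Terms**—SLAM, nonlinear stochastic filter, moving landmarks, Brownian motion, inertial measurement unit, drift, minimax lower bound.

## I. Introduction

Robots that work without satellite positioning must infer their own motion from the objects around them. When the locations of these objects are unknown too, the task is called Simultaneous Localization and Mapping (SLAM). In practice, some objects are at rest, some creep slowly, and some travel together. A filter that trusts the wrong ones can reproduce every relative measurement while its whole map slides away.

The two main approaches to SLAM are Gaussian filters, such as the invariant extended Kalman filter [2], and nonlinear observers on Lie groups [3]–[5]. The latter now include hybrid [6] and inertial [7], [8] designs. Their convergence analyses take the landmarks to be stationary or rely on information about their velocities. A separate literature provides practical methods for detecting and tracking moving objects [9]–[11]. To my knowledge, neither line of work determines how much drift unknown landmark motion must cause.

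The starting point of this paper is Hashim's stochastic filter [1, Theorem 2]. That theorem allows constant bias and white noise in the velocity measurements. It assumes exact direction measurements from an inertial measurement unit (IMU) and exact measurements of at least three fixed landmarks, and its proof uses a bound on their ranges. It concludes that the attitude, relative-map and parameter errors are semi-globally uniformly ultimately bounded in mean square, with an excluded set of initial attitudes. The position error is not an argument of its Lyapunov function, and landmark motion is listed in [1] as an open challenge.

Two difficulties arise once landmarks move. First, a group moving together can resemble a stationary group seen with a different velocity bias. Second, a slowly wandering landmark is hidden by landmark noise over short intervals and by odometry noise over long ones. This paper keeps the exact directions of [1] and treats both difficulties. Under Assumption 1 and Definition 1 below, its contributions are as follows.

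1. The relative-map and bias errors are bounded in all moments, for any number of noisy, moving landmarks. No range bound is needed and no initial condition is excluded (Theorem 1).
2. The position error is bounded in four regimes that cover every $(m,w,f)$ (Theorem 2). It stays bounded in mean square when $m\ge f+2$, even if most landmarks move. When $m=f+1$ and $w\ge1$, the mean-square bound is $t^{1/3}$.
3. All four orders are optimal among all estimators. Not knowing $f$ costs at most a logarithm in one regime, and this cost is necessary when $m<f<m+w$ (Theorem 3).
4. In three of the regimes the filter tolerates bounded attitude errors, with an added term proportional to the robot's displacement (Corollary 2).

Several ingredients are borrowed. The bias estimator is a standard adaptive observer [12]. Trimming and majority conditions come from fault-tolerant estimation [13], [14]. Searching for tight clusters, which becomes easier in higher dimension, comes from mean estimation with unknown variances [15], [16]. The score used to compare landmarks combines the three-cornered hat method for clocks [17] with pre-averaging [18]. The sweep over cluster sizes is in the spirit of Lepski [19]. The lower bounds use the constrained-risk argument of [20] and a spectral decomposition of noisy Brownian motion, as in [21].

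Section II fixes notation. Section III formulates the problem. Section IV presents the filter and its guarantees. Section V proves the lower bounds, and Section VI concludes.

## II. Math Notation and Preliminaries

The symbols $|\cdot|$ and $|\cdot|_F$ denote the Euclidean or operator norm and the Frobenius norm, and $[x]_\times y=x\times y$. An element of $\mathbb{SLAM}_n(3)$ consists of an attitude $R\in\mathbb{SO}(3)$, a position $P\in\mathbb R^3$ and landmarks $p_1,\dots,p_n\in\mathbb R^3$. The median $\operatorname{med}_i x_i$ of $n$ vectors takes the $\lceil n/2\rceil$-th smallest value in each coordinate.

Let $\|X\|_q=(\mathbb E|X|^q)^{1/q}$. The notation $X=\mathcal O(a)$ means that $\|X\|_q\le C_qa$ for **every** finite $q\ge1$. In Sections II–IV, the constants $c,C,C_q>0$ depend only on $q$, on $n$, and on the bound $\Lambda$ and gain $k$ introduced below.

Three standard facts will be used. If $\beta$ is a Brownian motion and $K$ is progressively measurable with a deterministic bound $|K(s)|\le g(s)$, the Burkholder–Davis–Gundy inequality gives

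$$\int K\,d\beta=\mathcal O\Big(\big(\textstyle\int g^2ds\big)^{1/2}\Big).\tag{1}$$

Let $X$ be a centered Gaussian element of a separable Hilbert space $\mathcal H$. Suppose that $\mathbb E\|X\|_{\mathcal H}^2=\mu$ and $\operatorname{Var}\langle x,X\rangle\le v\|x\|_{\mathcal H}^2$ for all $x$. Then $\|X\|_{\mathcal H}^2=\sum_l\mu_l\gamma_l^2$, with independent standard normal $\gamma_l$, $0\le\mu_l\le v$ and $\sum_l\mu_l=\mu$. The Minkowski and Marcinkiewicz–Zygmund inequalities give

$$\|X\|_{\mathcal H}^2=\mathcal O(\mu),\qquad \|X\|_{\mathcal H}^2-\mu=\mathcal O(\sqrt{v\mu}).\tag{2}$$

Finally, the projection $\Pi_{\mathcal K}$ onto a nonempty closed convex set is nonexpansive, so

$$|\Pi_{\mathcal K}x-y|\le|x-y|+\operatorname{dist}(y,\mathcal K).\tag{3}$$

## III. SLAM Among Moving Landmarks in Stochastic Sense

### A. Robot Kinematics and Measurements

The pose obeys $\dot R=R[\Omega]_\times$ and $\dot P=RV$. As in [1, Theorem 2], the IMU supplies $a_j=R^\top r_j$ for two known non-collinear directions $r_1,r_2$. The remaining measurements, in integrated form, are

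$$
\begin{aligned}
dY_\Omega&=(\Omega+b_\Omega)\,dt+Q_\Omega\,d\beta_\Omega,\\
dY_V&=(V+b_V)\,dt+Q_V\,d\beta_V,\\
dY_i&=R^\top(p_i-P)\,dt+Q_i\,d\beta_i,\qquad i=1,\dots,n.
\end{aligned}\tag{4}
$$

The $\beta$'s are independent standard three-dimensional Brownian motions in a common filtration. Exact landmark measurements correspond to $Q_i=0$.

**Assumption 1.** The velocities $\Omega,V$ and the matrices $Q_\Omega,Q_V,Q_i$ are unknown deterministic measurable functions of time. They and the unknown constant biases $b_\Omega,b_V$ are bounded in norm by a known $\Lambda\ge1$. The initial pose and map are deterministic and arbitrary.

By conditioning, the upper bounds also cover trajectories and intensities drawn independently of the Brownian motions. Feedback from the noise to the robot's trajectory is not covered.

### B. Landmark Kinematics in Stochastic Sense

**Definition 1.** An environment has *type* $(m,w,f)$, with $m+w+f=n\ge1$, if its landmarks can be divided as follows.

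- There are $m$ *fixed* landmarks, with $dp_i=0$. For these, put $S_i=0$.
- There are $w$ *wandering* landmarks, with $dp_i=S_i(t)\,dB_i$. Each $S_i$ is unknown and deterministic, with
$$|S_i|\le\Lambda,\qquad S_iS_i^\top\succeq\Lambda^{-2}|S_i|^2I.\tag{5}$$
The Brownian motions $B_i$ are independent of one another and of the sensor noise.
- There are $f$ *free* landmarks, with $dp_i=\mathrm v_i\,dt+S_i\,dB_i$. Here $\mathrm v_i,S_i$ are any progressively measurable processes bounded by $\Lambda$, and $B_i$ is any Brownian motion of the filtration.

Fixed and wandering landmarks are called *regular*.

Condition (5) places no lower bound on $|S_i|$, so a wandering landmark may move arbitrarily slowly, stop and restart. Free landmarks may coordinate, react to the measurements, or copy a wandering landmark.

Write $z_i=p_i-P$ and $\xi_i=p_i(t)-p_i(0)$. By (1), every landmark satisfies

$$z_i(t)-z_i(s)=\mathcal O(1+t-s)\quad(0\le s\le t),\qquad \xi_i=\mathcal O(t)\quad(t\ge1).\tag{6}$$

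For regular landmarks the $\xi_i$ are independent centered Gaussian vectors, with

$$D_i:=\mathbb E|\xi_i|^2=\int_0^t|S_i|_F^2\,ds\le3\Lambda^2t,\qquad \operatorname{Cov}\xi_i\succeq\frac{D_i}{3\Lambda^2}I.\tag{7}$$

### C. Error Criteria

The measurements are unchanged by a constant translation of the robot and the map. The origin is therefore chosen so that

$$\int_0^1P(s)\,ds=0.\tag{8}$$

Following [1], define

$$\tilde R=\hat RR^\top,\qquad \tilde P=\hat P-\tilde RP,\qquad e_i=\hat p_i-\hat P-\tilde Rz_i,$$

together with $\tilde b_\Omega=b_\Omega-\hat b_\Omega$ and $\tilde b_V=b_V-\hat b_V$. The errors $e_i$ concern the map relative to the robot, while $\tilde P$ measures drift.

**Definition 2.** The *drift rate* $\psi$ of a type is given by the following table.

| Regime | Condition | $\psi(t)$ |
|---|---|---|
| I | $m\ge f+2$, or $m=f+1$ and $w=0$ | $1$ |
| II | $m=f+1$ and $w\ge1$ | $t^{1/3}$ |
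| III | $m\le f<m+w$ | $t$ |
| IV | $m+w\le f$ | $t^2$ |

Regimes I–III are exactly those with $n>2f$. The next lemma says that two regular landmarks rarely make nearly the same large displacement.

**Lemma 1.** Let $j\ne j'$ be regular, and let $\eta\ge0$ satisfy $\eta=\mathcal O(1)$, with any dependence on the landmarks. Then

$$\mathbb E\Big[|\xi_j|^2\,\mathbf 1\big\{|\xi_j-\xi_{j'}|\le4|\xi_j|^{1/4}+4\eta\big\}\Big]\le C.$$

*Proof.* Put $D=D_j$. The claim is immediate if $D\le1$. Otherwise, the event implies at least one of

$$|\xi_j|>D^{4/7},\qquad \eta>D^{1/7},\qquad |\xi_j-\xi_{j'}|\le8D^{1/7}.$$

Markov's inequality, with exponents $15$ and $8$, bounds the first two probabilities by $CD^{-15/14}$. By (7) and independence, the density of $\xi_j-\xi_{j'}$ is at most $CD^{-3/2}$. The third probability is thus at most $CD^{3/7-3/2}=CD^{-15/14}$. Hölder's inequality bounds the expectation by $\|\xi_j\|_{30}^2(CD^{-15/14})^{14/15}\le C$. ∎

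## IV. Nonlinear Stochastic Filter Design

The first subsection estimates the attitude, the biases and the relative map. The second places the robot and the map in the inertial frame, and contains the main result. Both filters initialize themselves from the data on $[0,1]$ and run for $t\ge1$.

### A. Filter Design for the Relative Map and Biases

Exact directions determine the attitude by the classical algebraic formula

$$\hat R=[\,r_1\ \ r_2\ \ r_1\times r_2\,]\,[\,a_1\ \ a_2\ \ a_1\times a_2\,]^{-1}=R.\tag{9}$$

Let $Z_i(t)=\int_0^t\hat R\,dY_i$. For a gain $k>0$, consider

$$
\begin{aligned}
d\zeta_i&=-\hat R\,dY_V+k(dZ_i-\zeta_i\,dt),&&\zeta_i(1)=Z_i(1),\\
\dot F&=-kF+\hat R,&&F(1)=0,\\
\hat b_i&=\Gamma^{-1}\int_1^tF^\top(dZ_i-\zeta_i\,ds),&&\Gamma=I+\int_1^tF^\top F\,ds,
\end{aligned}\tag{10}
$$

$$\hat b_V=\Pi_{\{|b|\le\Lambda\}}\operatorname{med}_i\hat b_i,\qquad \hat z_i=\zeta_i+F\hat b_V,\qquad \hat p_i=\hat P+\hat z_i.\tag{11}$$

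The error $e_i=\hat z_i-z_i$ does not depend on $\hat P$, which is chosen in the next subsection.

For the gyro bias, put $z_0=\operatorname{vec}(\hat R)/\sqrt2$, and define $H\in\mathbb R^{9\times3}$ by $Hx=-\operatorname{vec}(\hat R[x]_\times)/\sqrt2$. Let $\hat b_\Omega$ be the output of one more copy of (10), with $(\hat R,Y_V,Z_i)$ replaced by $(H,Y_\Omega,\int_0^tz_0\,ds)$.

**Theorem 1.** Consider the measurements (4) with exact directions, and let Assumption 1 hold. In an environment of any type, the filter (9)–(11) satisfies the following for $t\ge1$.

1. $\tilde R=I$, $\tilde b_\Omega=\mathcal O(t^{-1/2})$, $|\tilde b_V|\le2\Lambda$, and $e_i=\mathcal O(1)$ for every $i$.
2. If $n>2f$, then $\tilde b_V=\mathcal O(t^{-1/2})$, and for every regular $i$,
$$\limsup_{t\to\infty}\mathbb E|e_i|^2\le\frac3{2k}\sup_s\big(|Q_V|^2+k^2|Q_i|^2+|S_i|^2\big).\tag{12}$$

*Proof.* Write $dW=RQ_V\,d\beta_V$, $dN_i=RQ_i\,d\beta_i$ and $\epsilon_i=\zeta_i+Fb_V-z_i$. Substitution gives

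$$d\epsilon_i=-k\epsilon_i\,dt+k\,dN_i-dW-dp_i,\qquad e_i=\epsilon_i-F\tilde b_V.\tag{13}$$

The initial value is $\epsilon_i(1)=\int_0^1(z_i(s)-z_i(1))\,ds+N_i(1)=\mathcal O(1)$. Variation of constants and (1) give $\epsilon_i=\mathcal O(1)$. Since $|F|\le1/k$ and $|\tilde b_V|\le2\Lambda$, it follows that $e_i=\mathcal O(1)$.

For a unit vector $x$, integration by parts yields

$$t-1=\int_1^t(Rx)^\top(kF+\dot F)x\,ds\le\frac1k+(k+\Lambda)\sqrt t\Big(\int_1^t|Fx|^2ds\Big)^{1/2}.$$

Together with $\Gamma\succeq I$, this shows that $\Gamma\succeq ctI$ for all $t\ge1$.

Because $dZ_i-\zeta_i\,dt=(Fb_V-\epsilon_i)\,dt+dN_i$,

$$\Gamma(\hat b_i-b_V)=-b_V-\int_1^tF^\top\epsilon_i\,ds+\int_1^tF^\top dN_i.$$

Set $K(s)=\int_s^te^{-k(\tau-s)}F(\tau)^\top d\tau$. This matrix is deterministic and bounded by $k^{-2}$. By (13) and the stochastic Fubini theorem,

$$\int_1^tF^\top\epsilon_i\,ds=K(1)\epsilon_i(1)+\int_1^tK\,(k\,dN_i-dW-dp_i).$$

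For regular $i$ this is $\mathcal O(\sqrt t)$ by (1), so $\hat b_i-b_V=\mathcal O(t^{-1/2})$.

If $n>2f$, each coordinate of the median lies between two values given by regular landmarks. The projection in (11) does not increase the error, so $\tilde b_V=\mathcal O(t^{-1/2})$. The Itô isometry applied to (13) now gives (12).

Finally, $\dot z_0=-H\Omega$, $H^\top H=I$ and $|\dot H|\le\Lambda$. The same calculation, with no landmark motion or landmark noise, gives $\tilde b_\Omega=\mathcal O(t^{-1/2})$. ∎

### B. Filter Design for the Position

Each landmark casts a *vote*, namely the position that the robot would have if that landmark were fixed:

$$\delta_i=Z_i(1)-\hat z_i(t).\tag{14}$$

It also receives a *score* $J_i$, which measures its disagreement with odometry on the time scale $t^{1/3}$. With $\lambda(t)=t^{-1/3}$, let

$$
\begin{aligned}
dg_i&=-\hat R(dY_V-\hat b_V\,dt)+\lambda(dZ_i-g_i\,dt),&&g_i(1)=Z_i(1),\\
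dh_i&=\lambda(dZ_i-g_i\,dt-h_i\,dt),&&h_i(1)=0,\\
\dot J_i&=\lambda|h_i|^2,&&J_i(1)=0.
\end{aligned}\tag{15}
$$

Equations (10) and (15) form a cascade of linear equations and integrals, so they have a unique solution for all $t\ge1$.

For an index $i$ and a nonempty set $G$ of indices, put $\rho(i,G)=\max_{j\in G}|\delta_i-\delta_j|$. Let $\mathcal B(i,G)$ be the closed ball with center $\delta_i$ and radius $\rho+\rho^4$. For $l=1,\dots,n$ and $\chi\in\{0,1\}$, let $\mathcal B_{l,\chi}$ be the ball of a pair that minimizes

$$\rho(i,G)^2+\chi\,\lambda(t)\max_{j\in G}J_j\qquad\text{subject to }|G|=l.\tag{16}$$

Ties are broken in a fixed order. The position estimate is

$$\hat P=\Pi_{\mathcal K}\,\Pi_{\mathcal B_{n,1}}\Pi_{\mathcal B_{n,0}}\cdots\Pi_{\mathcal B_{1,1}}\Pi_{\mathcal B_{1,0}}\,\delta_1,\tag{17}$$

where the last set $\mathcal K$ has two versions.

- **Version A ($f$ known).** If $n>2f$, then $\mathcal K$ is the box that runs, in each coordinate, from the $(f+1)$-th smallest vote to the $(f+1)$-th largest. Otherwise $\mathcal K=\mathbb R^3$.
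- **Version B ($m,w,f$ unknown).** $\mathcal K$ is the cube with center $\operatorname{med}_i\delta_i$ and half-side $3\Lambda\sqrt{t\log t}$.

The estimate lies in $\mathbb{SLAM}_n(3)$. Its position component may jump, but is not fed back into the differential equations.

**Theorem 2.** Consider the measurements (4) with exact directions. Let Assumption 1 hold, and let the environment have type $(m,w,f)$. For any $k>0$, Version A of the filter (9)–(11), (14)–(17) satisfies the conclusions of Theorem 1 and

$$\mathbb E|\tilde P(t)|^2+\sum_{i=1}^n\mathbb E|\hat p_i(t)-p_i(t)|^2\le C\,\psi(t),\qquad t\ge2.\tag{18}$$

The constant depends only on $n$, $k$ and $\Lambda$. Version B satisfies the same bounds, with $t\log t$ in place of $t$ in Regime III.

*Proof.* Since $\hat p_i-p_i=\tilde P+e_i$, it suffices to bound $\tilde P=\hat P-P$. Fix $t\ge2$.

*Step 1: The votes.* By (8) and (14), $\delta_i=P(t)-\xi_i+\eta_i$, where

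$$\eta_i=\int_0^1(p_i(s)-p_i(0))\,ds+N_i(1)-e_i=\mathcal O(1).$$

For later use, Steps 2–4 rely only on the more general representation

$$\delta_i=P_*-M\xi_i+\eta_i,\qquad \eta:=\max_i|\eta_i|=\mathcal O(1),\qquad |M|\le1,\quad|M-I|\le\tfrac12.\tag{19}$$

Here $P_*$, $M$ and $\eta_i$ may be random, with any dependence on the landmarks. At present $P_*=P(t)$ and $M=I$.

*Step 2: The balls.* Suppose that $G$ contains one fixed landmark or two regular landmarks. The claim is that

$$\big\|\operatorname{dist}(P_*,\mathcal B(i,G))\big\|_2\le C.\tag{20}$$

For regular $j\in G$, (19) gives $|\delta_i-P_*|\le\rho+|\xi_j|+\eta$. Hence

$$\operatorname{dist}(P_*,\mathcal B(i,G))\le\eta+|\xi_j|\,\mathbf 1\{\rho^4<|\xi_j|\}.$$

This proves (20) if $j$ is fixed. If $j'\in G$ is a second regular landmark, then

$$|\xi_j-\xi_{j'}|\le2|M(\xi_j-\xi_{j'})|\le4\rho+4\eta,$$

and Lemma 1 proves (20). There are finitely many pairs $(i,G)$. Summing over them shows that (20) also holds for a randomly selected pair with the stated property.

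*Step 3: The box, and Regimes III and IV.* Each projection in (17) keeps the point in the smallest coordinate box containing the votes. By (6) and (19), $\hat P-P_*=\mathcal O(t)$. This settles Regime IV.

Let $n>2f$. In each coordinate, both the median and the interval of Version A lie within the range of the regular votes. These votes equal $P_*+\mathcal O(\sqrt t)$. This settles Regime III for both versions.

For Regimes I and II, the last projection must be harmless. The claim is that

$$\|\operatorname{dist}(P_*,\mathcal K)\|_2\le C\qquad\text{if }m\ge f+1.\tag{21}$$

At least $f+1$ votes are then within $\eta$ of $P_*$. In Version A, each lower endpoint therefore exceeds the corresponding coordinate of $P_*$ by at most $\eta$. Each upper endpoint falls short of it by at most $\eta$. The distance is thus at most $\sqrt3\,\eta$.

In Version B, the distance is at most

$$\sqrt3\,\eta+\sqrt3\max_{j\text{ regular}}\big(|\xi_j|-3\Lambda\sqrt{t\log t}\big)_+.$$

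Each coordinate of $\xi_j$ has variance at most $\Lambda^2t$, and $|\xi_j|$ is at most $\sqrt3$ times the largest absolute coordinate. A standard normal $\gamma$ satisfies $\mathbb E(|\gamma|-a)_+^2\le e^{-a^2/2}$ for $a\ge0$. Taking $a=\sqrt{3\log t}$ bounds the second moment of the last term by $Ct^{-1/2}$. This proves (21).

*Step 4: Regime I.* In this regime every set of at least $m$ landmarks contains one fixed landmark or two regular ones. Thus (20) applies to $\mathcal B_{m,0}$ and to all later balls.

The fixed landmarks, centered at any one of their votes, form a competitor in (16) with $\rho\le2\eta$. Hence $\mathcal B_{m,0}$ has diameter $\mathcal O(1)$. Just after projection onto it, the error is at most this diameter plus $\operatorname{dist}(P_*,\mathcal B_{m,0})$, and so is bounded in $L^2$. By (3), (20) and (21), each later projection adds at most a constant to the $L^2$ error. This settles Regime I.

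*Step 5: The scores.* Assume $n>2f$ and put $L=t^{1/3}$. The claim is that there are random variables $J_*$ and $\Xi\ge0$, with $\Xi=\mathcal O(L)$, such that

$$J_i\le J_*+\Xi\quad(i\text{ fixed}),\qquad J_i\ge J_*+cD_i-\Xi\quad(i\text{ regular}).\tag{22}$$

Set $\alpha_i=z_i-g_i$. From (15),

$$
\begin{aligned}
d\alpha_i&=-\lambda\alpha_i\,dt+dp_i+dW+R\tilde b_V\,dt-\lambda\,dN_i,\\
dh_i&=\lambda(\alpha_i-h_i)\,dt+\lambda\,dN_i.
\end{aligned}
$$

The homogeneous part has constant coefficients in the time variable $\theta_\tau=\int_1^\tau\lambda\,ds$. Let

$$\phi(x)=xe^{-x},\qquad (\Phi X)(\tau)=\int_1^\tau\phi(\theta_\tau-\theta_s)\,dX(s).$$

Variation of constants gives $h_i=\Phi W+h_b+u_i$, where $u_i=\Phi p_i+\nu_i$ and

$$
\begin{aligned}
h_b(\tau)&=\int_1^\tau\phi(\theta_\tau-\theta_s)R\tilde b_V\,ds,\\
\nu_i(\tau)&=\phi(\theta_\tau)\alpha_i(1)+\int_1^\tau\phi'(\theta_\tau-\theta_s)\lambda(s)\,dN_i(s).
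\end{aligned}
$$

Work in $\mathcal H=L^2([1,t],\lambda\,d\tau;\mathbb R^3)$, so that $J_i=\|h_i\|_{\mathcal H}^2$. Define $J_*=\|\Phi W+h_b\|_{\mathcal H}^2$, and let $i$ be regular.

Since $\int_0^\infty\phi=1$, Young's convolution inequality in the variable $\theta$ gives

$$\|h_b\|_{\mathcal H}^2\le\int_1^ts^{1/3}|\tilde b_V(s)|^2ds=\mathcal O(L).\tag{23}$$

The last step uses Theorem 1 and Minkowski's inequality.

The first term of $\nu_i$ has norm $\mathcal O(1)$, because $\alpha_i(1)=-\epsilon_i(1)$. The second is centered Gaussian, with expected squared norm at most $C\int_1^t\lambda^2ds\le CL$. By (2),

$$\|\nu_i\|_{\mathcal H}^2=\mathcal O(L).\tag{24}$$

For deterministic $x\in\mathcal H$, the stochastic Fubini theorem gives

$$\langle x,\Phi W\rangle=\int_1^t(x^\sharp)^\top dW,\qquad x^\sharp(s)=\int_s^t\phi(\theta_\tau-\theta_s)x(\tau)\lambda(\tau)\,d\tau.$$

Young's inequality gives $\|x^\sharp\|_{\mathcal H}\le\|x\|_{\mathcal H}$, and $L\lambda\ge1$ on $[1,t]$. The same reasoning applies to $p_i$. Therefore

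$$\operatorname{Var}\langle x,\Phi W\rangle\le\Lambda^2L\|x\|_{\mathcal H}^2,\qquad \operatorname{Var}\langle x,\Phi p_i\rangle\le\Lambda^2L\|x\|_{\mathcal H}^2.\tag{25}$$

The element $u_i$ depends only on $B_i$ and $\beta_i$, so it is independent of $W$. Conditioning on $u_i$ and using (25) shows that $\langle\Phi W,u_i\rangle=\|u_i\|_{\mathcal H}\,\mathcal O(\sqrt L)$. By (23) and Cauchy–Schwarz, the same holds for $\langle h_b,u_i\rangle$. Expanding $J_i$ and using $2ab\le a^2/2+2b^2$ gives

$$\tfrac12\|u_i\|_{\mathcal H}^2-\mathcal O(L)\le J_i-J_*\le\tfrac32\|u_i\|_{\mathcal H}^2+\mathcal O(L).\tag{26}$$

For fixed $i$ one has $u_i=\nu_i$, so (24) proves the first half of (22).

For the second half, note that $\theta_t-\theta_s\ge1$ when $1\le s\le t-L$. Hence

$$\mu:=\mathbb E\|\Phi p_i\|_{\mathcal H}^2=\int_1^t|S_i(s)|_F^2\int_0^{\theta_t-\theta_s}\phi^2(x)\,dx\,ds\ge c\big(D_i-3\Lambda^2(1+L)\big).$$

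By (2) and (25),

$$\|\Phi p_i\|_{\mathcal H}^2\ge\mu-\sqrt\mu\,\mathcal O(\sqrt L)\ge\mu/2-\mathcal O(L).$$

Also, $\|u_i\|_{\mathcal H}^2\ge\frac12\|\Phi p_i\|_{\mathcal H}^2-\|\nu_i\|_{\mathcal H}^2$. With (24) and (26), this proves the second half of (22). The variable $\Xi$ is the largest absolute value of the finitely many remainders.

*Step 6: Regime II.* Let $(i,G)$ be the pair that defines $\mathcal B_{m,1}$. Since $|G|=f+1$, it contains a regular landmark $j$. Compare its cost in (16) with that of the fixed landmarks, using (22). The common term $J_*$ cancels, leaving

$$\rho(i,G)^2+cD_j/L\le\Theta,\qquad \Theta:=4\eta^2+2\Xi/L=\mathcal O(1).$$

In particular, $\rho=\mathcal O(1)$. Every point of $\mathcal B_{m,1}$ is within $2\rho+\rho^4+\eta+|\xi_j|$ of $P(t)$.

The index $j$ is random. For each deterministic regular index $l$ with $D_l>0$, the Cauchy–Schwarz and Markov inequalities give

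$$\mathbb E\big[|\xi_l|^2\mathbf 1\{cD_l\le L\Theta\}\big]\le\|\xi_l\|_4^2\,\frac{L\|\Theta\|_2}{cD_l}\le CL.$$

Summing over $l$ yields $\mathbb E|\xi_j|^2\le CL$. Thus the $L^2$ error is at most $C\sqrt L$ just after projection onto $\mathcal B_{m,1}$.

All later balls have $|G|\ge f+2$, so their groups contain two regular landmarks. By (3), (20) and (21), the remaining projections add at most a constant. Hence $\mathbb E|\tilde P|^2\le Ct^{1/3}$. ∎

The setting of [1] is a special case of Regime I.

**Corollary 1.** Under the hypotheses of Theorem 2, let all $n\ge1$ landmarks be fixed and measured exactly. For every initial pose and map, $\tilde R=I$, both bias errors are $\mathcal O(t^{-1/2})$, and

$$\limsup_{t\to\infty}\mathbb E|\tilde P|^2=\limsup_{t\to\infty}\mathbb E|e_i|^2\le\frac3{2k}\sup_s|Q_V(s)|^2.$$

*Proof.* Here $\epsilon_i(1)=P(1)$ for every $i$, so all the $e_i$ coincide by (13). Every vote equals $P-e_i$, and hence so does $\hat P$. Apply (12). ∎

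No estimate of the noise covariance is needed, so the covariance error of [1] has no counterpart here. The next result allows inexact directions, through any attitude estimator with bounded error.

**Corollary 2.** In Theorem 2, replace (9) by any progressively measurable $\hat R\in\mathbb{SO}(3)$ with $|\hat R-R|\le\varepsilon\le1/2$ at all times. Suppose that $\varepsilon|p_i(0)|\le\Lambda$ for all $i$. Then, in Regimes I, III and IV,

$$\|\hat P(t)-P(t)\|_2\le C\sqrt{\psi(t)}+\varepsilon|P(t)|,\qquad t\ge2.$$

For Version B in Regime III, $\psi(t)$ is again replaced by $t\log t$.

*Proof.* On $[0,1]$, (8) gives $z_i=p_i(0)+\mathcal O(1)$. Thus $Z_i(1)=p_i(0)+\mathcal O(1)=z_i(t)+\mathcal O(t)$. Solving (10), and using (1) and $|F\hat b_V|\le\Lambda/k$, gives

$$\hat z_i(t)=e^{-k(t-1)}Z_i(1)+k\int_1^te^{-k(t-s)}\tilde R(s)z_i(s)\,ds+\mathcal O(1).$$

By (6), this equals $Mz_i(t)+\mathcal O(1)$, where

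$$M=e^{-k(t-1)}I+k\int_1^te^{-k(t-s)}\tilde R(s)\,ds.$$

This average of rotations satisfies $|M|\le1$ and $|M-I|\le\varepsilon$. Therefore (19) holds with $P_*=MP(t)$, and Steps 2–4 apply. ∎

**Algorithm 1: Implementation of the filter**

1. Integrate $Z_i$ over $[0,1]$ and initialize (10) and (15).
2. Propagate (10), its gyro copy and (15), using (9) and (11).
3. When a position is required, form the votes (14).
4. Solve (16). For each center $i$ and each of the $n$ score thresholds, scan the eligible votes in order of distance from $\delta_i$.
5. Compute $\hat P$ from (17) and set $\hat p_i=\hat P+\hat z_i$.

The filter has $O(n)$ real states, and one position output takes $O(n^3)$ operations.

## V. Optimality Results

An *estimator* is any measurable, possibly randomized, function $\hat P(t)$ of the measurements on $[0,t]$. Its *risk on a type* is the supremum of $\mathbb E|\hat P(t)-P(t)|^2$ over the scenarios of that type satisfying Assumption 1 and (8). The worst scenario may depend on $t$.

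**Theorem 3.** Fix $\sigma\in(0,\Lambda]$. The following bounds hold even if the estimator knows the initial map and knows that $R\equiv I$ and $Q_\Omega=Q_V=Q_i=\sigma I$. The constant $c>0$ depends only on $n$ and $\sigma$.

1. For every type and every $t\ge2$, every estimator has risk at least $c\,\psi(t)$.
2. Let $m<f<m+w$. If an estimator has risk $O(t^{1/3})$ on type $(f,w,m)$, then its risk on type $(m,w,f)$ is at least $c\,t\log t$ for all large $t$.

The type $(f,w,m)$ in part 2 belongs to Regime I or II. Thus, when $m<f<m+w$, no estimator can remove the logarithm of Version B while keeping its other rates.

*Proof.* In all scenarios below, $b_\Omega=0$ and the robot rests at the origin during $[0,1]$. Put $T=t-1$.

*A two-point inequality.* Suppose that the data of scenario 1 are obtained from those of scenario 0 by adding deterministic drifts to the driving Brownian motions. Let $\mathcal I$ be the total squared $L^2$ norm of these drifts. By the Cameron–Martin formula, the likelihood ratio has second moment $e^{\mathcal I}$ under scenario 0.

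Write $P^0,P^1$ for the true final positions and $\mathcal E_0,\mathcal E_1$ for the mean-square errors. Cauchy–Schwarz gives $|\mathbb E_1\hat P-P^0|\le e^{\mathcal I/2}\sqrt{\mathcal E_0}$. Hence, as in [20],

$$|P^1-P^0|\le e^{\mathcal I/2}\sqrt{\mathcal E_0}+\sqrt{\mathcal E_1}.\tag{27}$$

*Regime I.* Keep all landmarks still and set $b_V=0$. Compare a resting robot with one that moves at a constant velocity of norm one during $[t-1,t]$. Then $|P^1-P^0|=1$ and $\mathcal I\le(n+1)/\sigma^2$, so the risk is at least a constant. This argument applies to every type. It therefore remains to consider large $T$.

*Regimes III and IV.* Divide the landmarks into sets $\mathcal X,\mathcal Y,\mathcal Z$. Let $x(s)=(s-1)_+v$ with $|v|\le1$, and consider the following scenarios.

| Scenario | $P$ | $b_V$ | Displacement of $\mathcal X$ | Displacement of $\mathcal Y$ |
|---|---|---|---|---|
| 0 | $0$ | $0$ | $0$ | $-x$ |
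| 1 | $x$ | $-v$ | $x$ | $0$ |

In both, the landmarks of $\mathcal Z$ wander with $S_i=I$. The relative positions of $\mathcal X$ and $\mathcal Y$ agree in the two scenarios, and the velocity measurements differ only on $[0,1]$. Consequently

$$|P^1-P^0|=|v|T,\qquad \mathcal I=|v|^2\big(\sigma^{-2}+|\mathcal Z|T\big).$$

In Regime III, take sets of sizes $f,m,w$. Both scenarios have type $(m,w,f)$: in scenario 0, declare $m$ members of $\mathcal X$ fixed and the rest of $\mathcal X\cup\mathcal Y$ free. With $|v|=T^{-1/2}$, (27) gives risk at least $cT$.

In Regime IV, take sets of sizes $f,m+w,0$. A still landmark may be declared wandering, so both scenarios again have the required type. With $|v|=1$, (27) gives risk at least $cT^2$.

*Part 2.* In the construction for Regime III, scenario 0 also has type $(f,w,m)$. Thus $\mathcal E_0=O(T^{1/3})$. Choose $|v|^2=\log T/(2wT)$. Then

$$e^{\mathcal I/2}\sqrt{\mathcal E_0}=O(T^{5/12}),\qquad |P^1-P^0|=\sqrt{T\log T/(2w)}.$$

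Inequality (27) gives $\mathcal E_1\ge cT\log T$ for large $T$.

*Regime II: construction.* The aim is to let two groups separate visibly while concealing which of them moves. Keep everything still during $[0,1]$, set $b_V=0$, and shift time so that the rest of the experiment occupies $[0,T]$.

Form two groups, labeled $+$ and $-$, of $f+1$ landmarks each. Let the other $w-1$ landmarks wander with $S_i=I$. Take a uniform random sign $\vartheta$ and an independent scaled Brownian motion $X$. Displace group $\pm$ by $(\vartheta\pm1)X$. For either sign, one group is fixed, and the other consists of one wandering landmark copied by $f$ free ones.

Put $X'=\vartheta X-P$, so that the two groups have relative displacements $X'\pm X$. Reveal to the estimator the exact relative paths $B_i-P$ of the other landmarks. Weighted averages are then sufficient statistics. They observe $X$, $X'$ and $\dot P$ in independent white noises of levels

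$$\frac{\sigma}{\sqrt{2f+2}},\qquad\frac{\sigma}{\sqrt{2f+2}},\qquad(\sigma^{-2}+w-1)^{-1/2}.$$

Lower all three levels to the smallest, $\sigma_0$. This only helps the estimator, which can add noise back. Take $\sigma_0$ as the unit of length. Since $\sigma_0\le\Lambda$, speeds and diffusion coefficients up to one are admissible in this unit.

Let $\omega_l=(l-\frac12)\pi/T$. The families

$$\mathsf s_l(s)=\sqrt{2/T}\sin\omega_ls,\qquad \mathsf c_l(s)=\sqrt{2/T}\cos\omega_ls$$

are both orthonormal bases of $L^2[0,T]$. Choose

$$X=\kappa B,\quad\kappa=\tfrac13T^{-1/3},\qquad P=\sum_{l\le K}\omega_l^{-1}\gamma_l\,\mathsf s_l,\quad K=\lceil T^{8/9}\rceil.$$

Here $B$ is a standard Brownian motion, and the $\gamma_l$ are standard normal vectors, independent of one another and of $(B,\vartheta)$.

At each time, the coordinates of $\dot P$ and $\ddot P$ are centered Gaussian with variance at most $CK/T$. The Sobolev inequality on unit intervals gives

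$$\mathbb E\sup_{[0,T]}|\dot P|^{20}\le C\int_0^T\mathbb E\big(|\dot P|^{20}+|\ddot P|^{20}\big)ds\le CT(K/T)^{10}\le CT^{-1/9}.$$

Thus the event $\mathcal G=\{\sup|\dot P|\le1\}$ has probability tending to one. On $\mathcal G$, conditioning on $(\vartheta,P)$ gives an admissible scenario of type $(m,w,f)$.

*Regime II: the sign cannot be recovered.* Expand the first two observations in the basis $\mathsf s_l$ and the third in $\mathsf c_l$. Use the Karhunen–Loève expansion of $B$. Given $\vartheta$, the data split into independent triples, one for each $l$ and each spatial coordinate:

$$x_1=a+n_1,\qquad x_2=\vartheta a-\gamma/\omega_l+n_2,\qquad x_3=\gamma+n_3.$$

Here $a$ is centered normal with variance $A_l=\kappa^2/\omega_l^2$, and the $n_j$ are standard normal. The variable $\gamma$ is standard normal for $l\le K$ and zero otherwise. All of these are independent.

The law of $(x_1,x_3)$ does not depend on $\vartheta$. Given this pair, $x_2$ is Gaussian, and its mean depends on the sign only through $\vartheta A_lx_1/(1+A_l)$. Its conditional variance $v_l$ does not depend on the sign. It is always at least $1$, and at least $1/(2\omega_l^2)$ when $l\le K$.

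The triple therefore contributes $2A_l^2/((1+A_l)v_l)$ to the Kullback–Leibler divergence between the two signs. Summing over $l$ and the three coordinates gives

$$
\begin{aligned}
\mathrm{KL}&\le3\Big(\sum_{l\le K}\frac{4\kappa^4}{\omega_l^2+\kappa^2}+\sum_{l>K}\frac{2\kappa^4}{\omega_l^4}\Big)\\
&\le3\Big(2\kappa^3T+\frac{\kappa^4T^4}{K^3}\Big)\le\frac7{27}.
\end{aligned}\tag{28}
$$

The second line uses

$$\sum_{l\ge1}\frac1{\omega_l^2+\kappa^2}=\frac{T\tanh(\kappa T)}{2\kappa},\qquad \sum_{l>K}(l-\tfrac12)^{-4}\le\frac1{3K^3}.$$

By Pinsker's inequality, the total variation distance is below $1/2$. Every test of $\vartheta$ thus errs with probability at least $1/4$.

*Regime II: from the sign to the position.* Let $\hat X$ and $\hat X'$ be the averages of the first two observations over $[T-1,T]$. On $\mathcal G$, their errors as estimates of $X(T)$ and $X'(T)$ have second moments bounded uniformly in $T$. From any position estimator, form the test

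$$\hat\vartheta=\operatorname{sign}\big\langle\hat P+\hat X',\hat X\big\rangle.$$

Since $P(T)+X'(T)=\vartheta X(T)$, this test is correct whenever the errors of $\hat P$, $\hat X$ and $\hat X'$ are all at most $|X(T)|/5$.

The vector $3T^{-1/6}X(T)$ is standard normal. Choose $c_1>0$ such that $\mathbb P\{|X(T)|<5c_1T^{1/6}\}\le1/16$. Applying Chebyshev's inequality to $\hat X$ and $\hat X'$ gives

$$\frac14\le\mathbb P\{\hat\vartheta\ne\vartheta\}\le\mathbb P\big(\mathcal G\cap\{|\hat P-P(T)|>c_1T^{1/6}\}\big)+\frac1{16}+o(1).$$

For large $T$, it follows that

$$\mathbb E\big[|\hat P-P(T)|^2\mathbf 1_{\mathcal G}\big]\ge c_1^2T^{1/3}/8.$$

The left side is at most the supremum of the mean-square error over admissible scenarios. Restoring the unit of length completes the proof. ∎

## VI. Conclusion

The stochastic SLAM guarantee of [1] has been extended to noisy measurements of landmarks with unknown motion, with bounds that are uniform in the initial pose, the map and the ranges. Under Assumption 1, Definition 1 and exact direction measurements, the minimax mean-square drift has order $1$, $t^{1/3}$, $t$ or $t^2$. One filter attains all four orders when given the number of free landmarks. Without that number it loses one logarithm in Regime III, which is necessary when $m<f$.

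The analysis does not establish the $t^{1/3}$ rate under attitude errors, or the necessity of the logarithm when $m=f$. Landmarks that diffuse only along a line or in a plane violate (5) and must be counted as free.

## References

[1] H. A. Hashim, "A geometric nonlinear stochastic filter for simultaneous localization and mapping," *Aerospace Science and Technology*, art. 106569, 2021, arXiv:2102.06150.

[2] A. Barrau and S. Bonnabel, "An EKF-SLAM algorithm with consistency properties," arXiv:1510.06263, 2015.

[3] R. Mahony and T. Hamel, "A geometric nonlinear observer for simultaneous localisation and mapping," *Proc. IEEE CDC*, 2017.

[4] D. E. Zlotnik and J. R. Forbes, "Gradient-based observer for simultaneous localization and mapping," *IEEE Trans. Autom. Control*, vol. 63, 2018.

[5] M. Wang and A. Tayebi, "Geometric nonlinear observer design for SLAM on a matrix Lie group," *Proc. IEEE CDC*, 2018.

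[6] S. H. Hashemi and J. Mattila, "A global asymptotic convergent observer for SLAM," arXiv:2205.01953, 2022.

[7] M. Boughellaba, A. Tayebi, J. R. Forbes, and S. Berkane, "Nonlinear observer design for visual-inertial odometry," arXiv:2601.07156, 2026.

[8] A. Saha, P. van Goor, and R. Banavar, "Synchronous observer design for landmark-inertial SLAM with intermittent GNSS measurements," arXiv:2604.05156, 2026.

[9] C.-C. Wang, C. Thorpe, S. Thrun, M. Hebert, and H. Durrant-Whyte, "Simultaneous localization, mapping and moving object tracking," *Int. J. Robotics Research*, vol. 26, 2007.

[10] C. Bibby and I. Reid, "Simultaneous localisation and mapping in dynamic environments (SLAMIDE) with reversible data association," *Proc. Robotics: Science and Systems*, 2007.

[11] D. Tokhchukov, V. Morozova, and G. Ferrer, "DynoSLAM: Dynamic SLAM with generative graph neural networks for real-world social navigation," arXiv:2605.02759, 2026.

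[12] Q. Zhang, "Adaptive observer for multiple-input-multiple-output (MIMO) linear time-varying systems," *IEEE Trans. Autom. Control*, vol. 47, 2002.

[13] D. Dolev, N. A. Lynch, S. S. Pinter, E. W. Stark, and W. E. Weihl, "Reaching approximate agreement in the presence of faults," *J. ACM*, vol. 33, 1986.

[14] H. Fawzi, P. Tabuada, and S. Diggavi, "Secure estimation and control for cyber-physical systems under adversarial attacks," *IEEE Trans. Autom. Control*, vol. 59, 2014.

[15] F. Chierichetti, A. Dasgupta, R. Kumar, and S. Lattanzi, "Learning entangled single-sample Gaussians," *Proc. ACM-SIAM SODA*, 2014.

[16] S. Compton and G. Valiant, "Near-optimal mean estimation with unknown, heteroskedastic variances," arXiv:2312.02417, 2023.

[17] J. E. Gray and D. W. Allan, "A method for estimating the frequency stability of an individual oscillator," *Proc. 28th Annual Symposium on Frequency Control*, 1974.

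[18] J. Jacod, Y. Li, P. A. Mykland, M. Podolskij, and M. Vetter, "Microstructure noise in the continuous case: The pre-averaging approach," *Stochastic Process. Appl.*, vol. 119, 2009.

[19] O. V. Lepski, "On a problem of adaptive estimation in Gaussian white noise," *Theory Probab. Appl.*, vol. 35, 1991.

[20] L. D. Brown and M. G. Low, "A constrained risk inequality with applications to nonparametric functional estimation," *Ann. Statist.*, vol. 24, 1996.

[21] T. T. Cai, A. Munk, and J. Schmidt-Hieber, "Sharp minimax estimation of the variance of Brownian motion corrupted with Gaussian noise," *Statistica Sinica*, vol. 20, 2010.
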